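# A Front Tracking Method for the Global Registration of Closed Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two closed curves in the square root velocity framework means optimising over reparametrisations, over a continuum of starting points and, usually, over rotations. We present a global method for this problem, with distances measured in the ambient $L^2$ sphere and costs counted in exact real arithmetic. For closed polygons with $m$ and $n$ edges, in fixed dimension and at a fixed rotation, it finds an $\epsilon$-optimal registration over all reparametrisations and starting points in $O(mn\log^2(mn)\log(mn/\epsilon))$ operations. For curves of finite total curvature, we show that suitably inscribed polygons approximate the cosine of the rotation invariant distance with order $4/3$. For planar polygons of total curvature at most $K$, this cosine can therefore be computed to accuracy $\epsilon$ in $O(K^2\epsilon^{-2}\log^3(K/\epsilon))$ operations after one pass over the input.

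## 1 Introduction

Many of the shapes studied in imaging and biology are outlines, and thus closed curves. A standard tool for comparing them is the *Square Root Velocity* (SRV) distance [14, 17]. Each curve $c_i$ is mapped to a point $q_i$ on the unit sphere of $L^2$, and the spherical distance is minimised over all transformations that preserve the shapes. For closed curves, this leads to the problem
$$
\sup_{O\in SO(d)}\ \sup_{s}\ \sup_{\varphi:\,\varphi(0)=(0,s)}\ \int_0^1\big\langle q_1(\varphi_1),Oq_2(\varphi_2)\big\rangle\sqrt{\varphi_1'\varphi_2'}\,dt. \tag{1}
$$
Here $O$ is a rotation, $s$ is the starting point on the second curve, and $\varphi=(\varphi_1,\varphi_2)$ is a monotone path that runs once around both curves.

The innermost supremum is the registration problem for open curves, for which global methods exist. Wøien and Grasmair [21], building on [3], discretise the associated Hamilton–Jacobi–Bellman (HJB) equation. Their schemes use $O(N^2)$ operations, converge globally, and show an error of order $1/N$ in experiments. They also find 27 local maxima in a single example, which illustrates the need for a global guarantee. For open polygons, an exact algorithm was given in [11] and extended to all elastic metrics in [1]. As noted in [1, Section 4], closed curves require the open problem to be solved for every starting point.

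The two outer suprema are usually treated by enumeration or by local search. In [17], one tries $N$ starting points, which raises the cost to $O(N^3)$, and alternates between rotation and reparametrisation. The faster methods of [7, 10] are local, and [4] tests a few starting points chosen by cross-correlation. For convex curves, the optimisation over reparametrisations and starting points reduces to a convex transport problem [5].

For discrete cyclic alignment, the divide and conquer method of [9, 13] treats $N$ starting points with only logarithmic overhead, because optimal paths need not cross. However, it traces one path for each starting point. In (1) the starting point is a continuous variable, and its optimal value need not be a vertex even for polygons.

In this paper, we treat all three suprema globally, with worst-case bounds in exact real arithmetic. The first main result, Theorem 9, concerns closed polygons with $m$ and $n$ edges at a fixed rotation. In fixed dimension, we compute an $\epsilon$-optimal registration over all starting points in
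$$O\big(mn\log^2(mn)\log(mn/\epsilon)\big)$$
operations. No assumption of uniqueness, convexity or general position is made. The method does not trace the competing paths. Instead, we choose boundary data for the HJB equation so that logarithmically many solves, forwards and backwards, yield the optimal values for $O(mn)$ starting points at once. A small perturbation of the functional then divides the relevant starting points into $O(mn)$ intervals, on each of which the optimal value is almost concave.

The second main result includes rotations. For curves of finite total curvature, suitably inscribed polygons approximate the value of (1) with order $4/3$ (Theorem 11). At a fixed rotation, the worst-case order can be as low as $1$. In the plane, the gain in order pays for a global search over rotations. For planar polygons of bounded total curvature, the value of (1) is thus computed with error $1/N$ in $O(N^2\log^3N)$ operations after one pass over the input (Theorem 12). Up to logarithms, this is the performance observed in [21] for the innermost problem alone.

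Several ingredients are classical. Our HJB solver is a front tracking method in the spirit of [6]. Its representation of wavefronts by lists of lazily transformed sources follows the shortest path algorithms of [15, 16], and its characteristics are the piecewise linear extremals of [11]. The lattice arguments are those of [20]. The evaluation of many starting points is a max-plus analogue of recovering a structured matrix from matrix-vector products [12].

Section 2 recalls the SRV framework, and Section 3 formulates the problem for polygons. The HJB solver is constructed in Section 4. We optimise over the starting point in Section 5, and turn to general curves and rotations in Section 6.

## 2 Preliminaries

A closed curve is a non-constant, periodic, absolutely continuous map $c\colon\mathbb R\to\mathbb R^d$. Its scaled SRV transform is
$$q=\frac{\dot c}{\sqrt{\operatorname{Length}(c)\,|\dot c|}},$$
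with $q=0$ where $\dot c=0$. It has unit $L^2$ norm over one period.

Let $c_1,c_2$ have periods $p_1,p_2$. A *registration* is an absolutely continuous, componentwise non-decreasing path $\varphi\colon[0,1]\to\mathbb R^2$ with $\varphi(1)=\varphi(0)+(p_1,p_2)$. The point $\varphi(0)$ is free. We define
$$
\sigma(c_1,c_2):=\sup_\varphi\int_0^1\langle q_1(\varphi_1),q_2(\varphi_2)\rangle\sqrt{\varphi_1'\varphi_2'}\,dt,
\qquad
\Sigma(c_1,c_2):=\max_{O\in SO(d)}\sigma(c_1,Oc_2). \tag{2}
$$
Both numbers are independent of the parametrisations. The shape distance is $\arccos\sigma$, and its rotation invariant version is $\arccos\Sigma$. As in [1, Section 3.2], these distances are inherited from the space of all curves, so the curves along a geodesic are not required to be closed. We measure errors in $\sigma$ and $\Sigma$. An error $\epsilon$ in these gives an error of at most $\pi\sqrt{\epsilon/2}$ in the distance.

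The inner product in (2) may be replaced by its positive part, see also [2, 11]. For step functions $q_i$, this is seen by crossing each cell with negative inner product horizontally and then vertically. The general case follows by density, since both suprema are Lipschitz in $q_i\in L^2$.

**Lemma 1.** *Let $\alpha,\beta\ge0$ be square integrable on intervals $X$ and $Y$. Among monotone paths from the lower left to the upper right corner of $X\times Y$,*
$$\max_\varphi\int\alpha(\varphi_1)\beta(\varphi_2)\sqrt{\varphi_1'\varphi_2'}\,dt=\|\alpha\|_{L^2(X)}\|\beta\|_{L^2(Y)}.$$

*Proof.* The upper bound is the Cauchy–Schwarz inequality. Equality holds for a path along which $\int\alpha^2$ and $\int\beta^2$ grow in constant proportion. ∎

Throughout, an *operation* is an exact arithmetic operation, a comparison, or the computation of the real roots of a polynomial of bounded degree.

## 3 The Variational Problem for Polygons

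### 3.1 Reduction to Crossing Heights

Let $c_1,c_2$ be closed polygons with $m,n\ge2$ edges, each edge parametrised linearly over a unit interval. Then $\langle q_1,q_2\rangle_+$ equals a constant $f_{ij}\in[0,1]$ on the cell $(i-1,i)\times(j-1,j)$, and $f_{ij}$ is $n$-periodic in $j$. We refer to the unit strips of this grid as columns and rows. Put
$$\Theta_i(y):=\int_0^y f_{i,\lceil\eta\rceil}^2\,d\eta .$$

By periodicity, we may assume that a registration starts at $(0,s)$ with $s\in[0,n]$. Let $y_i$ be a height at which it meets the $i$-th vertical grid line. By Lemma 1, the best value for given heights $\mathbf y=(y_0,\dots,y_m)$ is
$$F(\mathbf y):=\sum_{i=1}^m\sqrt{\Theta_i(y_i)-\Theta_i(y_{i-1})}.$$
It is attained by an explicit piecewise linear path with $O(m+n)$ segments. Hence $\sigma$ is the maximum of $F$ subject to $y_0\le\dots\le y_m=y_0+n$.

From now on we allow general weights, periodic in $j$, subject to the following assumption. It will be removed in the proof of Theorem 9.

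**Assumption 1.** $0<f_{ij}\le2$ for all $i,j$.

### 3.2 The Two-point Value Function

We add a reward for passing above grid points. Let
$$R(\mathbf y):=\sum_{i=0}^m\lfloor y_i\rfloor,\qquad B:=2n(m+1).$$
For $\tau\ge0$ and $s,t\in[0,n]$, define
$$
D_\tau(s,t):=\max\big\{F(\mathbf y)+\tau R(\mathbf y): s=y_0\le\dots\le y_m=t+n\big\},
\qquad U_\tau(s):=D_\tau(s,s).
$$
The maximum exists by upper semicontinuity, and $0\le R\le B$ on the admissible set. Our goal is to maximise $U_0$. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum.

**Lemma 2.** *Let $s\le s'$ and $t\le t'$. Then $D_\tau$ satisfies the Monge inequality*
$$D_\tau(s,t)+D_\tau(s',t')\ge D_\tau(s,t')+D_\tau(s',t). \tag{3}$$
*If $\mathbf y$ and $\mathbf y'$ are optimal for $U_\tau(s)$ and $U_\tau(s')$, then so are $\mathbf y\wedge\mathbf y'$ and $\mathbf y\vee\mathbf y'$, respectively.*

*Proof.* Replace two non-decreasing vectors $\mathbf y,\mathbf y'$ by $\mathbf y\wedge\mathbf y'$ and $\mathbf y\vee\mathbf y'$. The sum of their values of $R$ does not change. In column $i$, the pair of intervals $[y_{i-1},y_i]$, $[y'_{i-1},y'_i]$ changes only if one contains the other. In that case, the two new increments of $\Theta_i$ lie between the old ones and have the same sum. By concavity of the square root, the sum of the values of $F$ does not decrease. Both claims follow by applying this to maximisers. ∎

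## 4 A Front Tracking Scheme for the HJB Equation

Let $S,T\subset[0,n]\setminus\mathbb Z$ be finite. In this section we compute the *forward and backward products*
$$
\Big(\max_{s\in S}\ \phi(s)+D_\tau(s,t)\Big)_{t\in T},\qquad
\Big(\max_{t\in T}\ D_\tau(s,t)+\psi(t)\Big)_{s\in S}. \tag{4}
$$
For the forward product, put $r(y)=\tau\lfloor y\rfloor$. Let $u_0=\phi$ on $S$ and $u_0=-\infty$ elsewhere, and define
$$
w_i(y):=\max_{\eta\le y}\ u_{i-1}(\eta)+r(\eta),\qquad
u_i(y):=\max_{\eta\le y}\ w_i(\eta)+\sqrt{\Theta_i(y)-\Theta_i(\eta)}. \tag{5}
$$
Passing to the running maximum $w_i$ does not affect $u_i$, because the square root decreases in $\eta$. By dynamic programming, the product equals $u_m(t+n)+r(t+n)$.

The backward product has the same form after reversing the columns and reflecting $y\mapsto2n-y$. Then $r(y)=\tau\lfloor2n-y\rfloor$. We will only use that $r$ is upper semicontinuous and constant between integers. Heights above $2n$ have no influence, so we extend the last row to infinity.

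In the coordinate $\Theta_i(y)$, the second step of (5) is the map $H_1$, where
$$(H_xw)(y):=\max_{\eta\le y}\ w(\eta)+\sqrt{x(y-\eta)}$$
is the Hopf–Lax semigroup of the HJB equation $4u_xu_y=1$. We refer to $x$ as time.

### 4.1 Arcs and Junctions

An *arc* $g=(a,k,b)$, with $k\ge0$, is the function
$$g(y)=a+\sqrt{k(y-b)},\qquad y\ge b.$$
Its evolution is $g^x:=(a,k+x,b)$. Its *rays* are the half-lines in the $(x,y)$-plane that issue from $(-k,b)$. By the Cauchy–Schwarz inequality,
$$g^x(y)\ge g(\eta)+\sqrt{x(y-\eta)}\qquad\text{for } b\le\eta\le y, \tag{6}$$
with equality if $(0,\eta)$ and $(x,y)$ lie on one ray.

The *speed* of $g$ at $y$ is $v=(y-b)/k$, with $v=\infty$ if $k=0$. For $k>0$ it is the slope of the ray through $(0,y)$, and $g'(y)=1/(2\sqrt v)$.

Let $g$ and $\tilde g=(\tilde a,\tilde k,\tilde b)$ be arcs that do not coincide on their common domain. A point $\xi$ of this domain is a *junction* of the ordered pair $(g,\tilde g)$ if one of the following holds:

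- (i) $\xi=\tilde b$ and $g(\xi)\le\tilde g(\xi)$;
- (ii) $\xi>\tilde b$, $g(\xi)=\tilde g(\xi)$, and the speeds at $\xi$ satisfy $v\ge\tilde v$.

In case (i) we set $\tilde v=0$, also if $\tilde k=0$.

**Lemma 3.** *A pair $(g,\tilde g)$ has at most one junction. If it has a junction $\xi$, with speeds $v,\tilde v$, then $(g^x,\tilde g^x)$ has a junction $\xi(x)$ for every $x>0$, and*
$$\xi+\tilde vx\le\xi(x)\le\xi+vx. \tag{7}$$
*With $\xi(0)=\xi$, the function $\xi(x)$ is continuous and non-decreasing.*

*Proof.* *Uniqueness.* If $\tilde k=0$, case (ii) would force the arcs to coincide, so only $\tilde b$ can be a junction. If $\tilde k>0$, the set where the speed of $g$ is at least that of $\tilde g$ is an interval. It contains all junctions, and $\tilde g-g$ is non-decreasing on it. Given two junctions, $\tilde g-g$ is non-negative at the first and zero at the second. It then vanishes in between, and the arcs coincide.

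*Existence.* Let $Y$ be the interval in (7), and let $y\in Y$. The ray of $g$ through $(x,y)$ has height at most $\xi$ at time $0$, and that of $\tilde g$ has height at least $\xi$. Hence the speed of $g^x$ at $y$ is at least that of $\tilde g^x$. In particular, $e:=\tilde g^x-g^x$ is non-decreasing on $Y$.

If $k>0$, then (6) with $\eta=\xi$ gives $e\ge0$ at the right end of $Y$. If $k=0$, then $Y$ is unbounded and $e(y)>0$ for large $y$, since $\tilde k>0$ or $\tilde a>a$.

In case (ii), (6) also gives $e\le0$ at the left end, so $e$ has a zero in $Y$, which is a junction. In case (i), the left end is $\tilde b$. Either $e(\tilde b)\ge0$ and $\tilde b$ is a junction, or $e$ again has a zero in $Y$.

*Continuity.* By uniqueness, (7) can be restarted at any time. This gives monotonicity, and continuity except possibly at $x=0$ when $k=0$. In that case, every $y>\xi$ satisfies $\tilde g(y)>g(y)$. For small $x$ we therefore have $y\in Y$ and $e(y)>0$, whence $\xi(x)\le y$. ∎

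### 4.2 Propagation through a Column

A *front* is a list of arcs $g_1,\dots,g_p$ whose consecutive pairs have junctions $\xi_1\le\dots\le\xi_{p-1}$. We put $\xi_0=b_1$ and $\xi_p=\infty$, and require $\xi_0<\xi_1$. The front represents the function that equals $g_l$ on $[\xi_{l-1},\xi_l)$ and $-\infty$ below $\xi_0$. This function is non-decreasing and right-continuous. We call $\xi_l-\xi_{l-1}$ the *width* of $g_l$. By Lemma 3, the junctions need not be stored.

**Lemma 4.** *Let a front represent $w$, and let $x>0$ be such that $\xi_1(x)\le\dots\le\xi_{p-1}(x)$. Then $g_1^x,\dots,g_p^x$ represents $H_xw$. For $y\in[\xi_{l-1}(x),\xi_l(x)]$, the ray of $g_l$ through $(x,y)$ meets time $0$ in $[\xi_{l-1},\xi_l]$.*

*Proof.* The second claim follows from (7), applied to both junctions of $g_l$. If $k_l=0$, all rays start at $b_l=\xi_{l-1}$. Now let
$$G_l(y):=\max\big\{g_l(\eta)+\sqrt{x(y-\eta)}:\eta\in[\xi_{l-1},\xi_l],\ \eta\le y\big\}.$$
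On $[\xi_{l-1},\xi_l]$ we have $g_l\le w$, with equality except possibly at $\xi_l$. Thus $H_xw=\max_lG_l$. By the second claim and (6), $G_l=g_l^x$ on $[\xi_{l-1}(x),\xi_l(x)]$.

The function $G_{l+1}$ is $-\infty$ below $\xi_l$. On $[\xi_l,\infty)$, the difference $G_{l+1}-G_l$ is non-decreasing, by the concavity argument of Lemma 2. At $\xi_l(x)$ it is non-negative. It is zero there unless the junction is of type (i), in which case $\xi_l(x)=b_{l+1}=\xi_l$.

Hence $G_{l+1}\le G_l$ below $\xi_l(x)$, and $G_{l+1}\ge G_l$ from $\xi_l(x)$ on. Since the junctions are ordered, $G_l$ is maximal on $[\xi_{l-1}(x),\xi_l(x))$. ∎

An arc $g_l$ with $k_l>0$ and zero width can be deleted. To see this, let $\xi=\xi_{l-1}=\xi_l$, and suppose that $g_{l-1}$ and $g_{l+1}$ do not coincide. If the right junction of $g_l$ is of type (i), then $\xi$ is a junction of type (i) for $(g_{l-1},g_{l+1})$. Otherwise $g_l$ has positive speed at $\xi$, so $\xi>b_l$ and both junctions are of type (ii). Then $\xi$ is a junction of type (ii) for $(g_{l-1},g_{l+1})$. If the two neighbours coincide, we merge them.

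The *lifetime* $E_l$ of $g_l$ is the smallest $x\ge0$ with $k_l+x>0$ and $\xi_{l-1}(x)=\xi_l(x)$. We set $E_l=\infty$ if there is no such time, and also for the first and last arc. Every arc with $k=0$ that we construct will have positive width for all small $x>0$, so this is well defined.

The lifetime is a fixed semialgebraic function of the nine parameters of $g_{l-1},g_l,g_{l+1}$. By quantifier elimination, it can be evaluated in $O(1)$ operations. The same holds for junctions.

To apply $H_1$, we advance the front by the smallest lifetime, delete the corresponding arc, and recompute the lifetimes of its neighbours. We repeat this up to time $1$, including the deletions at time $1$. The junctions stay ordered by continuity, so Lemma 4 applies to each step. In the resulting front, all arcs have $k\ge1$ and positive width.

### 4.3 Passing to the Next Column

The function $w_1$ is a step function. It is represented by constant arcs of strictly increasing heights, with junctions of type (i).

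Now let $i\ge2$, and suppose that we have a front for $u_{i-1}$ in the coordinate $\Theta_{i-1}$. We cut it at the row boundaries, copying every arc whose interval is cut. Each row thereby gets a list of arcs of positive width.

Within one row, the change of coordinates $\Theta_i\circ\Theta_{i-1}^{-1}$ is an affine map $y\mapsto\lambda y+\mu$ with $\lambda>0$, and $r$ is a constant $r_0$. We transform the list of that row by
$$(a,k,b,E)\mapsto(a+r_0,\ k/\lambda,\ \lambda b+\mu,\ E/\lambda). \tag{8}$$
This map preserves junctions and commutes with the evolution if time is divided by $\lambda$. The lifetimes in the interior of each list therefore remain correct.

It remains to take the running maximum. We start with the list of the row containing the lowest source, and append the other rows from the bottom up. Consider the row beginning at the integer $j$. Put $\zeta=\Theta_i(j)$, and let $g$ be the last arc appended so far. Then
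$$a_*:=w_i(j)=\max\{g(\zeta),\ u_{i-1}(j)+r(j)\}.$$
On this row, $w_i$ is the maximum of $a_*$ and the function represented by the row's list. By upper semicontinuity of $r$, the latter is at most $a_*$ at $\zeta$.

We discard the initial arcs of the list that do not exceed $a_*$ on their intervals. In front of the remaining arcs, we insert the constant arc $g_*=(a_*,0,\zeta)$. Then $(g,g_*)$ has a junction of type (i) at $\zeta$. The exception is that $g$ is already the constant $a_*$, in which case we use $g$ in place of $g_*$.

Let $\tilde g$ be the first remaining arc, if there is one. It either takes the value $a_*$ in its interval, or begins with a jump across $a_*$, which can only happen at $\tilde b$. In both cases, that point is a junction of $(g_*,\tilde g)$.

Finally, suppose that the new arc $g_*$ has zero width. If $g$ and $\tilde g$ coincide, we omit $g_*$ and merge them. If $\zeta$ is a junction of $(g,\tilde g)$, we simply omit $g_*$. Otherwise $\zeta>\tilde b$, so $\tilde v>0$, and either $g(\zeta)<a_*$ or $v<\tilde v$. By (7), the right junction of $g_*$ at time $x$ is at least $\zeta+\tilde vx$. For small $x$, its left junction equals $\zeta$ in the first case, and is at most $\zeta+vx$ in the second. Thus $g_*$ has positive width for small $x>0$, as required.

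After recomputing $O(1)$ lifetimes at each join, we have a front for $w_i$ in the coordinate $\Theta_i$.

### 4.4 Complexity and Backtracking

**Theorem 5.** *Under Assumption 1, each product (4) can be computed exactly in $O(P\log P)$ operations, where $P=mn+|S|+|T|$. For $s\notin\mathbb Z$, optimal heights for $U_0(s)$ can be computed in $O(mn\log(mn))$ operations.*

*Proof.* We store the tuples $(a,k,b,E)$ in the leaves of a balanced tree that supports splits and joins [19]. Both (8) and the time step $(k,E)\mapsto(k+x,E-x)$ act on each coordinate by an increasing affine map. Such maps are closed under composition, so they can be stored at a node and passed to its children only when needed.

Each node also holds the first arc, the last arc and the smallest lifetime of its subtree. Locating a height, finding the smallest lifetime, inserting, deleting, splitting and joining then take $O(\log P)$ operations each.

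We start with at most $|S|$ arcs. Each column uses $O(n)$ cuts and joins and creates $O(n)$ arcs. All further work is charged to deleted arcs, at $O(1)$ tree operations each. This proves the first claim.

For the second, take $S=\{s\}$ and $\tau=0$, so that $w_i=u_{i-1}$ for $i\ge2$. By copying nodes instead of overwriting them, we retain the front at the end of each column at no extra asymptotic cost. Start from $y_m=s+n$. Given $y_i$, locate the arc $(a,k,b)$ at $\Theta_i(y_i)$ and follow its ray back for one unit of time:
$$\Theta_i(y_{i-1})=b+\frac{k-1}{k}\big(\Theta_i(y_i)-b\big).$$
By Lemma 4, applied to each time step, the ray stays in the closed interval of this arc or of a copy merged with it. At the start of the column, the arc is at most $w_i$ there. Equality in (6) now shows that $y_{i-1}$ is a maximiser in the definition of $u_i(y_i)$. For $i=1$ we obtain $y_0=s$. ∎

## 5 Optimisation over the Starting Point

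### 5.1 Simultaneous Evaluation of Many Starting Points

A product (4) gives, for each end point, only the value of the best source. To obtain $U_\tau(s)$, we have to choose the data so that the best source for the end point $s$ is $s$ itself. The next result does this for many points at once, using nothing but (3).

**Theorem 6.** *Let $Z$ be a finite ordered set, and let $D\colon Z\times Z\to\mathbb R$ satisfy (3). Then all diagonal entries $D(z,z)$ can be computed from at most $5\lceil\log_2|Z|\rceil+2$ forward and backward products over subsets of $Z$, with $O(|Z|)$ further operations per product.*

*Proof.* We first describe a basic step. Take sources $s_0<\dots<s_p$ and *switching points* $t_1\le\dots\le t_p$ in $Z$. Suppose that $D(s_{l-1},t_l)$ and $D(s_l,t_l)$ are known for all $l$. Define $\phi(s_0)=0$ and
$$\phi(s_l):=\phi(s_{l-1})+D(s_{l-1},t_l)-D(s_l,t_l).$$
By (3), the function
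$$t\mapsto\big(\phi(s_l)+D(s_l,t)\big)-\big(\phi(s_{l-1})+D(s_{l-1},t)\big)$$
is non-decreasing, and it vanishes at $t_l$. Hence $s_l$ is a best source for all $t\in[t_l,t_{l+1}]$, where $t_0=\min Z$ and $t_{p+1}=\max Z$. One forward product therefore gives $D(s_l,t)$ for all such $l$ and $t$. The same applies to the transpose of $D$, with a backward product.

We maintain a set $Z'\subset Z$ containing both extreme points, such that $D(z,z')$ is known whenever $z,z'$ are equal or adjacent in $Z'$. Initially $Z'$ consists of the extreme points, and two products with a single source suffice.

In one round, we insert a median $c$ of the missing points into every non-empty gap $(a,b)$ of $Z'$. The five new entries are obtained as follows, for all gaps simultaneously.

- Use the sources $Z'$, switching from $a$ to $b$ at $b$. This gives $D(a,c)$.
- Use the sources $Z'$, switching from $a$ to $b$ at $a$. This gives $D(b,c)$.
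- Repeat these two steps for the transpose. This gives $D(c,a)$ and $D(c,b)$.
- Use the old and the new points as sources. Switch from $a$ to $c$ at $a$, and from $c$ to $b$ at $b$. In an empty gap, switch at $a$. Then $c$ is a best source on $[a,b]$, which gives $D(c,c)$.

In each case, the switching points are non-decreasing and the required entries are already known. Every round at least halves the number of missing points in each gap. ∎

By Theorems 5 and 6, we can evaluate $U_\tau$ exactly at any $O(mn)$ non-integer points in
$$O\big(mn\log^2(mn)\big) \tag{9}$$
operations.

### 5.2 Detection of Concavity

The function $U_0$ is concave as long as the optimal path keeps to one sequence of cells. We cannot afford to inspect $O(mn)$ paths, but the reward $R$ lets us detect changes of this sequence from values alone. For $\tau>0$, let
$$\ell(s):=\frac{U_\tau(s)-U_0(s)}{\tau}\in[0,B].$$

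**Lemma 7.** *The function $\ell$ is non-decreasing. If $a<b$ and $\ell(b)-\ell(a)<1$, then $\lfloor a\rfloor=\lfloor b\rfloor$, and there is a concave function $\tilde U$ on $[a,b]$ with $U_0\le\tilde U\le U_0+\tau B$.*

*Proof.* For fixed $s$, the function $\theta\mapsto U_\theta(s)$ is convex and Lipschitz. Where it is differentiable, its derivative equals $R(\mathbf y)$ for every maximiser $\mathbf y$. Let $a<b$. By Lemma 2, we can choose maximisers $\mathbf y^a_\theta\le\mathbf y^b_\theta$ for $U_\theta(a)$ and $U_\theta(b)$. Then
$$\ell(b)-\ell(a)=\frac1\tau\int_0^\tau\big(R(\mathbf y^b_\theta)-R(\mathbf y^a_\theta)\big)\,d\theta.$$
The integrand is a non-negative integer, which proves monotonicity.

If the left side is less than $1$, the integrand vanishes for some $\theta\in(0,\tau)$. Corresponding components of $\mathbf y^a:=\mathbf y^a_\theta$ and $\mathbf y^b:=\mathbf y^b_\theta$ then have the same integer part. In particular, $\lfloor a\rfloor=\lfloor b\rfloor$. On the non-decreasing vectors in the box $[\mathbf y^a,\mathbf y^b]$, the reward $R$ is constant and $F$ is a sum of square roots of affine functions. Thus $F+\theta R$ is concave there.

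If $\mathbf y$ is optimal for $U_\theta(s)$ with $s\in[a,b]$, then so is $(\mathbf y\vee\mathbf y^a)\wedge\mathbf y^b$, by Lemma 2. This vector lies in the box. Hence $U_\theta$ is, on $[a,b]$, a partial maximum of a concave function over a convex set. We take $\tilde U=U_\theta$. ∎

**Lemma 8.** *Under Assumption 1, $|U_0(s)-U_0(s')|\le2m\sqrt{|s-s'|}$.*

*Proof.* Shift all heights by $s'-s$. Since $0\le\Theta_i'\le4$, each increment of $\Theta_i$ changes by at most $4|s-s'|$. ∎

### 5.3 The Global Search

**Theorem 9.** *Let $c_1,c_2$ be closed polygons in $\mathbb R^d$ with $m$ and $n$ edges, and let $0<\epsilon\le1$. A piecewise linear registration whose value in (2) is at least $\sigma(c_1,c_2)-\epsilon$ can be computed deterministically in*
$$O\big(dmn+mn\log^2(mn)\log(mn/\epsilon)\big)$$
*operations.*

*Proof.* Compute the weights $f_{ij}$ and add $\epsilon/(4\sqrt{mn})$ to each. Assumption 1 now holds. Since $\int\sqrt{\varphi_1'\varphi_2'}\le\sqrt{mn}$, the value of every registration increases by at most $\epsilon/4$.

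Let $h$ be the largest power of $1/2$ with $2m\sqrt h\le\epsilon/4$, and put
$$
Z=\big\{(k+\tfrac12)h:0\le k<n/h\big\},\quad
L=\lceil\log_{3/2}(1/h)\rceil,\quad
\nu=\frac{\epsilon}{4(2L+1)},\quad
\tau=\frac\nu B.
$$
The grid $Z$ contains no integers and is never listed. By Lemma 8, $\max_ZU_0\ge\max U_0-\epsilon/4$.

*First phase.* For each $k=1,\dots,B$, we find by bisection the first point of $Z$ with $\ell\ge k$, if there is one. The $B$ searches run simultaneously and take $O(\log(n/h))$ rounds, each of cost (9).

This divides $Z$ into at most $B+1$ consecutive groups on which $\lfloor\ell\rfloor$ is constant. Let $[a,b]$ be the convex hull of a group. By Lemma 7, it contains no integer and carries a concave function $\tilde U$ with $U_0\le\tilde U\le U_0+\nu$.

*Second phase.* We perform $L$ steps of ternary search on all these intervals simultaneously, again at cost (9) per step. Let $p<p'$ divide the current interval into thirds. We discard the left third if $U_0(p)\le U_0(p')$, and the right third otherwise.

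In the first case, $\tilde U(p)\le\tilde U(p')+\nu$. For $s$ in the left third, concavity gives
$$\tilde U(s)\le\tilde U(p')+\frac{p'-s}{p'-p}\big(\tilde U(p)-\tilde U(p')\big)\le\tilde U(p')+2\nu.$$
The second case is symmetric. Each step thus lowers the maximum of $\tilde U$ over the current interval by at most $2\nu$. The final interval has length at most $h$. By Lemma 8, its left end point $s$ satisfies
$$U_0(s)\ge\max_{[a,b]}U_0-(2L+1)\nu-\frac\epsilon4=\max_{[a,b]}U_0-\frac\epsilon2.$$

*Backtracking.* The best of these end points has $U_0(s)\ge\max U_0-3\epsilon/4\ge\sigma-3\epsilon/4$. We compute its optimal heights by Theorem 5 and the corresponding path by Lemma 1. For the original weights, this path has value at least $\sigma-\epsilon$. Finally, we cross the cells with negative inner product horizontally and then vertically. ∎

The proof uses only that the weights are non-negative, bounded and constant on cells. It therefore applies to all the elastic metrics of [1].

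## 6 General Curves and Rotations

In this section $d\ge2$, and $C$ denotes constants that depend only on $d$.

**Assumption 2.** The closed curves $c_1,c_2$ have total curvature at most $K$.

Total curvature is the supremum of the sum of the exterior angles over all inscribed polygons. Thus corners are allowed, and inscribed polygons inherit the bound. We scale the curves to unit length and parametrise them by arc length. Then $q_i$ is the unit tangent, and its variation over one period is at most $K$, see [18].

### 6.1 Convergence of Inscribed Polygons

Let $N\ge K$ be an integer and $\delta=K/N$. For each curve, choose a partition of $[0,1]$ into at most $2N$ intervals of length at most $1/N$, such that $q_i$ has variation at most $\delta$ on each open interval. One obtains such a partition by adding the quantiles of the variation to a uniform grid. Let $c_i^N$ be the corresponding inscribed polygon.

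We abbreviate $\sigma(O)=\sigma(c_1,Oc_2)$ and $\sigma_N(O)=\sigma(c_1^N,Oc_2^N)$. With $\|\cdot\|$ the operator norm, define
$$\Delta(O,\theta):=\max\big\{\sigma(e^XO)+\sigma(e^{-X}O)-2\sigma(O):X^T=-X,\ \|X\|\le\theta\big\}\ge0.$$

The main source of first order errors is the matching of almost orthogonal tangents, where the positive part has its kink. Such matches also make $\Delta$ large. The next lemma quantifies this.

**Lemma 10.** *Under Assumption 2, every $O\in SO(d)$ satisfies $|\sigma(O)-\sigma_N(O)|\le C\delta$ and*
$$|\sigma(O)-\sigma_N(O)|\le C\delta^{4/3}+C\delta^{2/3}\Delta(O,C\delta^{1/3}). \tag{10}$$

*Proof.* We may assume that $\delta$ is small. After rotating $c_2$, it suffices to prove (10) at the identity.

We first replace only $c_1$. Let $x_i$ be its partition points, and let $\bar q$ be the step function given by the means $\bar q_i$ of $q_1$ on $(x_{i-1},x_i)$. Then $|q_1-\bar q|\le\delta$ and $1-\delta^2\le|\bar q|^2\le1$. The SRV transform of $c_1^N$ therefore differs from $\bar q$ by $O(\delta^2)$, and we may work with $\bar q$ instead. Denote the resulting supremum by $\bar\sigma(O)$. Clearly $|\sigma(O)-\bar\sigma(O)|\le\delta$ for all $O$.

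For given crossing heights $y_i$, let $V_i(O)$ be the supremum of
$$\int\langle q_1(\varphi_1),Oq_2(\varphi_2)\rangle_+\sqrt{\varphi_1'\varphi_2'}\,dt$$
over monotone paths across $[x_{i-1},x_i]\times[y_{i-1},y_i]$. Define $\bar V_i(O)$ in the same way with $\bar q$. We omit the argument if $O=\mathrm{Id}$. Then $\sigma(O)$ and $\bar\sigma(O)$ are the suprema of $\sum V_i(O)$ and $\sum\bar V_i(O)$ over the heights.

Fix heights that are $\delta^2$-optimal at the identity for either one of the two problems. It suffices to bound $\sum|V_i-\bar V_i|$ by the right side of (10).

Put $\mu_i=\sqrt{(x_i-x_{i-1})(y_i-y_{i-1})}$, so that $\sum\mu_i\le1$. Indices with $\mu_i=0$ can be ignored. Choose a value $p_i$ of $q_2$ on $(y_{i-1},y_i)$, and set
$$z_i:=\langle\bar q_i,p_i\rangle,\qquad\omega_i:=\delta+\operatorname{Var}\big(q_2;(y_{i-1},y_i)\big).$$
Then $\sum\omega_i\le3K$. On the $i$-th rectangle, both $\langle q_1,Oq_2\rangle$ and $\langle\bar q,Oq_2\rangle$ are within $\omega_i$ of $\langle\bar q_i,Op_i\rangle$.

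*Step 1: a single rectangle.* We claim that
$$|V_i-\bar V_i|\le3\delta\mu_i\min\{1,\omega_i/|z_i|\}. \tag{11}$$
The bound $\delta\mu_i$ always holds, which settles the case $|z_i|<2\omega_i$. If $z_i\le-2\omega_i$, both values vanish. If $z_i\ge2\omega_i$, put
$$\alpha(x)=\langle q_1(x)-\bar q_i,p_i\rangle,\qquad\beta(y)=\langle\bar q_i,q_2(y)\rangle.$$
Then
$$\langle q_1,q_2\rangle-\Big(1+\frac\alpha{z_i}\Big)\beta=\langle q_1-\bar q_i,q_2-p_i\rangle-\frac{\alpha(\beta-z_i)}{z_i},$$
which is at most $2\delta\omega_i/z_i$ in absolute value.

Both factors $1+\alpha/z_i$ and $\beta$ are positive, $\alpha$ has mean zero, and $|\alpha|\le\delta$. By Lemma 1, the optimal value for their product lies between $\bar V_i$ and $\bar V_i(1+\delta^2/z_i^2)^{1/2}$. As $\bar V_i\le\frac32z_i\mu_i$ and $\delta\le\omega_i$, this proves (11).

*Step 2: almost orthogonal matches.* Let $\eta=\delta^{1/3}$, and call $i$ *critical* if $|z_i|+\omega_i\le\eta$. Let $W_i$ denote $V_i$ or $\bar V_i$, according to the problem for which the heights were chosen.

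Define a small angle $\theta$ by $\sin\theta=8d^2\eta$. Let $O$ be a rotation by $\pm\theta$ in a coordinate plane, with the sign and the plane chosen uniformly at random. Then
$$\mathbb E\,O=\rho\,\mathrm{Id},\qquad\rho=1-\tfrac2d(1-\cos\theta)\ge1-\theta^2/2.$$
Since $W_i$ is convex and positively homogeneous as a function of a matrix, $\mathbb E\,W_i(O)\ge\rho W_i$ for all $i$.

For critical $i$ we gain more. We have $W_i\le\eta\mu_i$ and $|\bar q_i\wedge p_i|^2=|\bar q_i|^2-z_i^2\ge1/4$. For the coordinate plane $(k,l)$,
$$\langle\bar q_i,Op_i\rangle\ge\pm\sin\theta\,(\bar q_i\wedge p_i)_{kl}-|z_i|-\theta^2/2.$$
We use the straight path across the rectangle, together with $\sum_{k<l}|(\bar q_i\wedge p_i)_{kl}|\ge1/2$. For small $\delta$, this gives
$$\mathbb E\,W_i(O)\ge\mu_i\Big(\frac{\sin\theta}{2d^2}-\eta-\frac{\theta^2}2\Big)\ge2\eta\mu_i\ge\rho W_i+\eta\mu_i.$$

Write $\Delta=\Delta(\mathrm{Id},\theta)$. The corresponding second differences of both $\sigma$ and $\bar\sigma$ are at most $\Delta+4\delta$. By the choice of the heights,
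$$\rho\sum_iW_i+\eta\sum_{i\text{ critical}}\mu_i\le\mathbb E\sum_iW_i(O)\le\sum_iW_i+\delta^2+\frac\Delta2+2\delta.$$
Since $\sum W_i\le1$, we conclude that
$$\sum_{i\text{ critical}}\mu_i\le C\eta+\Delta/\eta. \tag{12}$$

*Step 3: summation.* For non-critical $i$,
$$\min\{1,\omega_i/|z_i|\}\le\frac{2\omega_i}{|z_i|+\omega_i}\le2\sqrt{\frac{\omega_i}{|z_i|+\omega_i}}\le2\sqrt{\omega_i/\eta}.$$
Moreover, by the Cauchy–Schwarz inequality,
$$\sum_i\mu_i\sqrt{\omega_i}\le N^{-1/2}\Big(\sum_i(y_i-y_{i-1})\Big)^{1/2}\Big(\sum_i\omega_i\Big)^{1/2}\le\sqrt{3\delta}.$$
Together with (11) and (12), this yields
$$\sum_i|V_i-\bar V_i|\le3\delta\Big(C\eta+\frac\Delta\eta+2\sqrt{3\delta/\eta}\Big)\le C\delta^{4/3}+3\delta^{2/3}\Delta.$$

This proves both estimates for the replacement of $c_1$. The pair $(c_1^N,c_2)$ again satisfies Assumption 2, and its second differences exceed those of $(c_1,c_2)$ by at most $C\delta$. Repeating the argument with the roles of the curves exchanged completes the proof. ∎

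**Theorem 11.** *Under Assumption 2, the following hold.*

*(a) $|\Sigma(c_1,c_2)-\Sigma(c_1^N,c_2^N)|\le C(K/N)^{4/3}$ for all $N\ge K$.*

*(b) For almost every $O\in SO(d)$, we have $|\sigma(O)-\sigma_N(O)|\le C'N^{-4/3}$ for all $N\ge K$, where $C'$ depends on $O$ and on the curves.*

*Proof.* (a) Let $O$ maximise either $\sigma$ or $\sigma_N$. By the first estimate of Lemma 10, $\sigma(O)\ge\max\sigma-C\delta$. Hence $\Delta(O,\theta)\le C\delta$ for all $\theta$, and (10) gives $|\sigma(O)-\sigma_N(O)|\le C\delta^{4/3}$. Applying this at both maximisers proves the claim.

(b) The function $\sigma$ is a supremum of uniformly bounded linear functions of $O$. It is therefore locally semiconvex in every smooth chart of $SO(d)$. By Alexandrov's theorem [8], a semiconvex function has a second order Taylor expansion almost everywhere. At such a point, $\Delta(O,\theta)/\theta^2$ is bounded, and (10) applies. ∎

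Part (b) cannot hold for all rotations with a constant depending only on $K$ and $d$. For an example in $\mathbb R^3$, let $c_2$ run up and down a vertical segment. For $N$ divisible by $4$, divide a horizontal square into $N$ equal segments, and obtain $c_1$ by replacing each with a vertical roof of slopes $\pm1/N$. Assumption 2 holds with $K=2\pi+4$, and the square is an admissible choice of $c_1^N$. Then $\sigma_N(\mathrm{Id})=0$, whereas Lemma 1 gives $\sigma(\mathrm{Id})\ge1/(3N)$.

### 6.2 Optimisation over Rotations

**Theorem 12.** *Fix $d\ge2$. Let $c_1,c_2$ be closed polygons in $\mathbb R^d$ with $n_0$ edges in total that satisfy Assumption 2, and let $0<\epsilon\le1$. Then $\Sigma(c_1,c_2)$ can be computed deterministically with error at most $\epsilon$ in*
$$O\big(n_0+K^2\epsilon^{-3/2-d(d-1)/4}\log^3(K/\epsilon)\big)$$
*operations. In the plane, this is $O\big(n_0+K^2\epsilon^{-2}\log^3(K/\epsilon)\big)$.*

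*Proof.* Choose $N=\lceil CK\epsilon^{-3/4}\rceil$ such that the error in Theorem 11(a) is at most $\epsilon/3$. The polygons $c_1^N,c_2^N$ are found in $O(n_0+N)$ operations.

Let $(O_*,\varphi)$ be optimal for these polygons. For this fixed $\varphi$, the integral in (1) is a linear function $\Lambda$ of the matrix $O$, and $|\Lambda(O)|\le\|O\|$. On $SO(d)$ we have $\Lambda\le\sigma_N$, with equality at $O_*$. Thus $O_*$ maximises $\Lambda$ on $SO(d)$, and $\Lambda(XO_*)=0$ for all skew-symmetric $X$. Since $\|e^X-\mathrm{Id}-X\|\le\|X\|^2/2$ for such $X$,
$$\sigma_N(e^XO_*)\ge\sigma_N(O_*)-\|X\|^2/2.$$

It is therefore enough to search a net of $SO(d)$ with covering radius $\sqrt{2\epsilon/3}$. Such a net has $O(\epsilon^{-d(d-1)/4})$ points. At each of them we apply Theorem 9 with accuracy $\epsilon/3$, at a cost of $O(N^2\log^3(K/\epsilon))$, and we return the largest value. ∎

The input is used only to construct $c_1^N$ and $c_2^N$. The same bound, without the term $n_0$, thus holds for arbitrary curves satisfying Assumption 2 once these polygons are available.

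## 7 Conclusion

We have shown that closed polygons can be registered globally, over all reparametrisations and starting points, in near-quadratic time and with logarithmic dependence on the accuracy. The continuum of starting points costs only a polylogarithmic number of HJB solves. For planar curves of bounded total curvature, the rotation can be included as well, with error $1/N$ in the cosine of the distance at a cost of $O(N^2\log^3N)$ once the curves have been sampled.

The results are theoretical. They assume exact real arithmetic, and the method has not been implemented. The following questions remain open:

- Whether the factor $\log(1/\epsilon)$ in Theorem 9 can be removed, which would give an exact algorithm of near-quadratic complexity.
- How the front tracking scheme and the evaluation in Theorem 6 behave in floating point arithmetic.
- Whether the order $4/3$ in Theorem 11 is optimal.
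- Whether the rotation can be optimised in time polynomial in $m$, $n$ and $\log(1/\epsilon)$.

## References

[1] M. Bauer, N. Charon, E. Klassen, S. Kurtek, T. Needham, and T. Pierron. Elastic metrics on spaces of Euclidean curves: theory and algorithms. arXiv:2209.09862, 2022.

[2] M. Bruveris. Optimal reparametrizations in the square root velocity framework. *SIAM J. Math. Anal.*, 48, 2016.

[3] J. Calder, S. Esedoḡlu, and A. O. Hero. A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. *SIAM J. Math. Anal.*, 46, 2014.

[4] CLASP: Elastic shape clustering of closed curves. arXiv:2612.31135, 2026.

[5] G. Cristinelli and J. A. Iglesias. Towards sparse optimization over convex loops: equivalence of square root velocity distance and Wasserstein–Fisher–Rao. arXiv:2603.22009, 2026.

[6] C. M. Dafermos. Polygonal approximations of solutions of the initial value problem for a conservation law. *J. Math. Anal. Appl.*, 38, 1972.

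[7] G. Doğan, J. Bernal, and C. R. Hagwood. A fast algorithm for elastic shape distances between closed planar curves. In *Proc. CVPR*, 2015.

[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[9] H. Fuchs, Z. M. Kedem, and S. P. Uselton. Optimal surface reconstruction from planar contours. *Comm. ACM*, 20, 1977.

[10] W. Huang, K. A. Gallivan, A. Srivastava, and P.-A. Absil. Riemannian optimization for registration of curves in elastic shape analysis. *J. Math. Imaging Vision*, 54, 2016.

[11] S. Lahiri, D. Robinson, and E. Klassen. Precise matching of PL curves in $\mathbb R^N$ in the square root velocity framework. *Geom. Imaging Comput.*, 2, 2015.

[12] L. Lin, J. Lu, and L. Ying. Fast construction of hierarchical matrix representation from matrix-vector multiplication. *J. Comput. Phys.*, 230, 2011.

[13] M. Maes. On a cyclic string-to-string correction problem. *Inform. Process. Lett.*, 35, 1990.

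[14] W. Mio, A. Srivastava, and S. Joshi. On shape of plane elastic curves. *Int. J. Comput. Vis.*, 73, 2007.

[15] J. S. B. Mitchell, D. M. Mount, and C. H. Papadimitriou. The discrete geodesic problem. *SIAM J. Comput.*, 16, 1987.

[16] Y. Schreiber and M. Sharir. An optimal-time algorithm for shortest paths on a convex polytope in three dimensions. *Discrete Comput. Geom.*, 39, 2008.

[17] A. Srivastava, E. Klassen, S. H. Joshi, and I. H. Jermyn. Shape analysis of elastic curves in Euclidean spaces. *IEEE Trans. Pattern Anal. Mach. Intell.*, 33, 2011.

[18] J. M. Sullivan. Curves of finite total curvature. In *Discrete Differential Geometry*, Oberwolfach Seminars 38. Birkhäuser, 2008.

[19] R. E. Tarjan. *Data Structures and Network Algorithms*. SIAM, 1983.

[20] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26, 1978.

[21] E. N. Wøien and M. Grasmair. A PDE-based method for shape registration. arXiv:2103.16537, 2021.
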